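# How many digits does an analog Boltzmann machine need? Chaos and fast self-averaging at every load and temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines with analog (Gaussian) and with digital (Boolean) weights are known to generate the same slow noise. We ask whether an analog machine can therefore be replaced by a rounded copy of itself. For a machine with $N$ visible units in the non-ergodic region, the number of bits needed per weight is of order $\log N$. With at most $\frac1{16}\log_2N$ bits, no procedure can produce a configuration macroscopically correlated with a sample of the original machine.

This follows from two estimates valid at every load and temperature. Samples of two analog machines whose weights have a fixed correlation $t<1$ have overlap $O(N^{-1/2})$, which is the optimal order. Moreover, the log-partition function has variance $O(N^{7/8})$, a power of $N$ below the classical bound.

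For Boolean weights, both estimates hold if the hidden units are binary. If the hidden units are Gaussian (the Hopfield model), both hold when the machine does not retrieve, and the overlap estimate holds only then.

## I. Introduction: analog and digital machines

A restricted Boltzmann machine (RBM) is a network with $N$ visible and $P\simeq\alpha N$ hidden units, linked only across the two layers. With random weights it is a bipartite spin glass. If the hidden units are Gaussian, its visible marginal is the Hopfield model.

Agliari, Barra and Tirozzi [1] study this machine with Boolean and with Gaussian weights. In the first case they bound the variance of the intensive free energy by $C/N$. In the second they obtain the ergodic line $\beta_c=1/(1+\sqrt\alpha)$. They then argue that the noise produced by the non-retrieved patterns is the same for both.

This universality compares two ensembles. It suggests a question about a single machine: *if the weights of an analog machine are rounded to a few digits, does the digital copy still know its equilibrium states?* To answer it we compare samples of two machines with correlated weights, in the glassy phase as well as outside it. The same comparison controls the rate of self-averaging. We treat the two kinds of links in turn.

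- *Gaussian links.* At every $\alpha$ and $\beta$, two machines whose weights have correlation $t$ have overlap $O([N(1-t)^3]^{-1/2})$, as long as $1-t\ge N^{-1/8}$. The intensive free energy has variance $O(N^{-9/8})$. The idea is that, once the weights are slightly blurred, the discrete symmetries of the machine act almost like full rotation invariance.

- *Boolean links.* With Ising hidden units nothing changes. With Gaussian hidden units, the overlap estimate holds if and only if no pattern is retrieved. The tool is a multiplicative form of the universality of the noise, which applies to very rare events.

*Plan of the paper.* Section II reviews earlier work. Sections III and IV treat Gaussian and Boolean weights. Section V answers the question in the title, and Section VI concludes. The two longer proofs are in the Appendices.

## II. A short overview of self-averaging and chaos

The bound $\operatorname{Var}\ln Z\le CN$ is classical for the Hopfield model (see [1, 2]), and Gaussian-type tails on the scale $\sqrt N$ are given in [3]. The limiting free energy is now known [4, 5]. Finer fluctuations have been determined at high temperature and at criticality [6, 7], and when both layers are spherical [8]. For an Ising visible layer in the glassy phase, we know of no earlier bound of the form $N^{1-c}$.

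More is known for the Sherrington–Kirkpatrick (SK) model. Chatterjee [9] proved a variance bound $N/\log N$, extended to non-Gaussian couplings in [10]. He also proved chaos in disorder in the form $\langle q^2\rangle_t\le CN^{-c(1-t)}$, with an exponent that vanishes as $t\to1$. Power-law variance bounds were obtained in [11] from quantitative Parisi formulas, and the exact order $N^{1/3}$ in [12].

Our argument uses no formula for the free energy, so the non-convexity of bipartite models plays no role. It applies to every prior that is invariant under signed permutations and has bounded empirical eighth moments. It gives the exact order $\langle q^2\rangle_t\asymp1/N$ for every fixed $t<1$.

Several ingredients come from elsewhere.

- Log-convexity of overlap moments in the noise, and the link between chaos and variance, are from [9].
- Gauge symmetry is used to prove chaos in [13], and through Hermite expansions in [14].
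- A comparison with a rotation-invariant model, by a second-moment method at high and critical temperature, appears in [7].
- The use of curvature for weakly coupled integrals over compact groups is standard (see [15]).
- Proposition 2 refines the Lindeberg arguments of [16, 17]. The identification of large hidden coordinates as the obstruction to universality is central in [4].

That disorder chaos limits the tolerable error in analog Ising devices was argued on heuristic and numerical grounds in [18].

## III. Machines with Gaussian patterns

### A. Preliminary definitions

Throughout, $P/N\to\alpha\in(0,\infty)$ and $N$ is large. Constants $c,C>0$ may depend on the load and the temperature, but not on $N$, $t$ or $k$. A sequence is *negligible* if it is $O(N^{-D})$ for every $D$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell^r$ norm and $\|\cdot\|$ for the operator norm.

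**Definition 1.** Given a probability measure $\nu$ on $\mathbb R^N\times\mathbb R^P$ (the prior), a number $b>0$ and weights $\xi\in\mathbb R^{N\times P}$, set
$$Z=\int\exp\Big(\frac b{\sqrt N}\,\sigma^T\xi z\Big)\,\nu(d\sigma,dz),\qquad A_{P,N}=\frac1N\ln Z .$$
The Gibbs measure is $\omega=\omega_\xi$. Products of Gibbs measures over replicas are denoted by $\Omega$, and $\langle\cdot\rangle=\mathbb E\,\Omega(\cdot)$. The weights are i.i.d., either $\mathcal N(0,1)$ or uniform on $\pm1$.

A *standard machine* has $b=\sqrt\beta$, a uniform prior for $\sigma\in\{\pm1\}^N$, and independent hidden units, all Ising or all $\mathcal N(0,1)$. With Gaussian hidden units it is the machine of [1], up to normalization.

**Definition 2.** A *$t$-coupling* is a pair $(\xi,\xi')$ of weight matrices such that the pairs $(\xi_e,\xi'_e)$ are i.i.d. over the links $e=(i,\mu)$, have the same law as $(-\xi_e,-\xi_e')$, and satisfy $\mathbb E\xi_e\xi'_e=t$. For independent samples $(\sigma,z)\sim\omega_\xi$ and $(\sigma',z')\sim\omega_{\xi'}$, put
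$$q=\frac{\sigma\cdot\sigma'}N,\qquad p=\frac{z\cdot z'}P .$$
The total average is $\langle\cdot\rangle_t$, and $\|q\|_k=\langle|q|^k\rangle_t^{1/k}$.

We study two properties of a machine. The first is that, for each even $k$ and all $N\ge N_0(k)$, every $t$-coupling of two copies of its weights satisfies
$$\langle q^k\rangle_t\le\Big(\frac{Ck}{N(1-t)^3}\Big)^{k/2},\qquad 0\le t\le1-N^{-1/8}.\tag{C}$$
The second is
$$\operatorname{Var}A_{P,N}\le CN^{-9/8}.\tag{S}$$

**Definition 3.** A prior is *admissible* if it is invariant under signed permutations of $\sigma$ and, separately, of $z$, and if $\sum_i\sigma_i^8\le N$ and $\sum_\mu z_\mu^8\le P$ on its support.

### B. Preliminary results

The main work of the paper is the following proposition, proved in Appendix A.

**Proposition 1.** *Let $\nu$ be admissible and let $(\xi,\xi')$ be the jointly Gaussian $t$-coupling. For even $k$, $N\ge N_0(k)$ and $0\le t\le1-N^{-1/8}$,*
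$$\|q\|_k^2+\|p\|_k^2\le\frac{Ck}{N(1-t)^3}.$$

The next statement transfers this bound to other couplings. Write $y_e=bN^{-1/2}\sigma_iz_\mu$.

**Proposition 2.** *Suppose that $|y_e|\le Y$ and $\sum_ey_e^4\le s$ on the support of $\nu$. Let $\varphi\ge0$ be a bounded function of $(\sigma,z,\sigma',z')$. Then the values of $\langle\varphi\rangle_t$ under any two $t$-couplings, with Gaussian or Boolean marginals, differ by a factor at most $e^{Cs}$, where $C$ depends only on $Y$.*

**Proof.** Let each link independently follow the first coupling with probability $u$ and the second otherwise. Call the resulting average $\Psi(u)$. Regard $\Omega(\varphi)$ as a function $h_e(x,x')$ of the two weights on the link $e$. Then $\Psi'(u)$ is the sum over $e$ of the expected difference between the averages of $h_e$ under the two couplings.

The two laws have the same moments up to order three, so only the fourth-order Taylor remainder at $(0,0)$ contributes. The fourth derivatives of $h_e$ are bounded by $Cg_e$, where
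$$g_e=\Omega\Big(\varphi\sum_{a=1}^5\big[(y_e^a)^4+(y_e'^a)^4\big]\Big)$$
and $\varphi$ is evaluated on the first pair of replicas. Moreover, $g_e(x,x')$ is within a factor $e^{10Y(|x|+|x'|)}$ of $g_e(0,0)$. Hence the contribution of $e$ is at most $C\,\mathbb Eg_e(0,0)\le C'\,\mathbb Eg_e$ in absolute value. Summing over $e$ gives $|\Psi'|\le Cs\Psi$, which integrates to the claim. $\square$

**Corollary 1.** *For an admissible prior, (C) and (S) hold with Gaussian and with Boolean weights.*

**Proof.** Here $\sum_ey_e^4\le b^4P/N$. So Proposition 2 extends Proposition 1 to all $t$-couplings, which gives (C).

Let $F=\ln Z$. For Gaussian weights, the Hermite expansion gives
$$\operatorname{Var}F=\int_0^1\mathbb E\,\nabla F(\xi)\cdot\nabla F(\xi')\,dt=b^2P\int_0^1\langle qp\rangle_t\,dt,$$
with the jointly Gaussian coupling.

For Boolean weights, the Walsh expansion gives the first equality with $\partial_eF$ replaced by $\delta_eF=\frac12(F|_{\xi_e=1}-F|_{\xi_e=-1})$. Since $|\delta_eF-\partial_eF|\le C\omega(y_e^2)$, we have $\sum_e|\delta_eF-\partial_eF|^2\le C$. The quadratic form $G\mapsto\mathbb E\,G(\xi)\cdot G(\xi')$ is nonnegative and at most $\mathbb E|G|^2$. The integrand is therefore at most $2b^2P\langle qp\rangle_t+C$.

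In both cases, using $|qp|\le1$ for $t>1-N^{-1/8}$,
$$\operatorname{Var}F\le CN^{7/8}+C\int_0^{1-N^{-1/8}}\frac{dt}{(1-t)^3}\le CN^{7/8}.\qquad\square$$

Gaussian hidden units require a truncation. For $L\ge2$ let $\mathcal T=\{\sum_\mu z_\mu^8\le L^8P\}$.

**Corollary 2.** *A standard machine with Gaussian hidden units satisfies (C) and (S) if $\mathbb E\,\omega(\mathcal T^c)$ is negligible for some constant $L$.*

**Proof.** Condition the prior on $\mathcal T$, replace $z$ by $z/L$ and take $b=L\sqrt\beta$. The new prior is admissible. Removing the conditioning increases $\langle q^k\rangle_t$ by at most $2\mathbb E\,\omega(\mathcal T^c)$, which gives (C).

Up to a constant, the two log-partition functions differ by $X=-\ln\omega(\mathcal T)$. We have $Z\le e^{\beta\|\xi\|^2/2}$. By the Jensen and Markov inequalities, $Z\omega(\mathcal T)\ge\nu(\mathcal T)\ge1/2$. Hence $\mathbb EX^4\le CN^4$. The event $\{X>\ln2\}$ has negligible probability, so $\mathbb EX^2\le C$, and (S) follows. $\square$

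### C. Main results

**Theorem 1.** *For every $\alpha,\beta>0$, the standard machines with Gaussian weights satisfy (C) and (S), with either Ising or Gaussian hidden units.*

**Proof.** The Ising prior is admissible, so consider Gaussian hidden units. Given $\xi$ and $\sigma$,
$$z=\sqrt{\beta/N}\,\xi^T\sigma+g,\qquad g\sim\mathcal N(0,I_P).\tag{1}$$
Thus $|z|\le\sqrt\beta\|\xi\|+|g|\le C\sqrt N$ outside an event of probability $Ce^{-cN}$.

After averaging over $\xi$, the law of $z$ is rotation invariant. So $z$ is distributed as $|z|\tilde g/|\tilde g|$, with $\tilde g$ an independent standard Gaussian vector. For $r=4,8$, the function $|\tilde g|_r$ is 1-Lipschitz and has mean at most $CN^{1/r}$. Gaussian concentration gives
$$\mathbb E\,\omega(|z|_r>u)\le Ce^{-cu^2}\qquad\text{for }C_1N^{1/r}\le u\le\sqrt N.\tag{2}$$
The case $r=8$ verifies the hypothesis of Corollary 2. $\square$

**Remark 1.** The order in $N$ in (C) is optimal. For the jointly Gaussian coupling, every term of
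$$\langle q^2\rangle_t=N^{-2}\sum_{i,j}\mathbb E\,\omega_\xi(\sigma_i\sigma_j)\,\omega_{\xi'}(\sigma_i\sigma_j)$$
is nonnegative, and the diagonal terms sum to $1/N$.

## IV. Machines with Boolean patterns

### A. Preliminary definitions

Let $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$ be the Mattis magnetizations.

**Definition 4.** The machine *does not retrieve* if $\mathbb E\,\omega(\max_\mu|m_\mu|>\eta)$ is negligible for every $\eta>0$.

### B. Main results

**Theorem 2.** *Consider a standard machine with Boolean weights, at any $\alpha,\beta>0$.*

1. *With Ising hidden units, (C) and (S) hold.*
2. *With Gaussian hidden units, (C) holds if and only if the machine does not retrieve. In that case (S) holds as well.*
3. *With Gaussian hidden units and $\beta\le1$, the machine does not retrieve.*

Part 3 covers the glassy strip $\beta_c<\beta\le1$ at every load. For $\beta>1$ and small $\alpha$, retrieval does occur [19].

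**Proof.** Part 1 is contained in Corollary 1.

*No retrieval implies (C) and (S).* We show that the hidden layer is either delocalized or macroscopically condensed. Put $\mathcal T_0=\mathcal T$, with $L$ as in Theorem 1. For $j\ge1$ put
$$\mathcal T_j=\{|z|_4\le u_j\},\qquad u_j=2^jC_2N^{1/4},$$
where $C_2\ge C_1$ is so large that $\mathcal T_0\subset\mathcal T_1$.

Suppose that $u_{j+1}\le\eta\sqrt N$, with $\eta\le1$. On $\mathcal T_{j+1}$ we have $|y_e|\le\sqrt\beta$ and $\sum_ey_e^4\le\beta^2u_{j+1}^4/N$. For any probability measure $\omega$,
$$\omega(\mathcal T_{j+1}\setminus\mathcal T_j)\le\omega(\mathcal T_j^c\mid\mathcal T_{j+1})\le\omega(\mathcal T_j^c).$$
Applying Proposition 2 to the prior conditioned on $\mathcal T_{j+1}$, we obtain
$$\mathbb E_{\rm Bool}\,\omega(\mathcal T_{j+1}\setminus\mathcal T_j)\le e^{Cu_{j+1}^4/N}\,\mathbb E_{\rm Gauss}\,\omega(\mathcal T_j^c).$$
By (2), the right side is at most $Ce^{-cN^{1/4}}$ for $j=0$, and at most $C\exp(4C\eta^2u_j^2-cu_j^2)$ for $j\ge1$. Fix $\eta$ small. Then these $O(\ln N)$ shells have negligible total mass.

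What remains of $\mathcal T^c$ lies in $\{|z|_4>\eta\sqrt N/2\}$. As before, $|z|\le C\sqrt N$ up to negligible probability, and these two bounds force $\max_\mu|z_\mu|\ge c\sqrt N$. By (1), $z_\mu=\sqrt{\beta N}\,m_\mu+g_\mu$, so this event is negligible when the machine does not retrieve. Corollary 2 now applies.

*(C) implies no retrieval.* For even $k$, consider the tensors
$$f=N^{-k/2}\omega(\sigma^{\otimes k}),\qquad G=N^{-k/2}\sum_\mu(\xi^\mu)^{\otimes k}.$$
The polynomial $G$ has degree at most $k$, and $\mathbb E|G|^2\le P+C_kP^2N^{-k/2}\le C_kN$. Let $f^{\le k}$ be the part of $f$ of Walsh degree at most $k$. Then $\langle q^k\rangle_t\ge t^k\,\mathbb E|f^{\le k}|^2$. Taking $t=1/2$,
$$\Big\langle\sum_\mu m_\mu^k\Big\rangle^2=(\mathbb E\,f^{\le k}\cdot G)^2\le C_kN\langle q^k\rangle_{1/2}\le C_k'N^{1-k/2}.$$
Since $k$ is arbitrary, Markov's inequality gives Definition 4.

*Part 3.* The first pattern multiplies the visible Gibbs weight by $e^{\beta Nm_1^2/2}\ge1$, and it is independent of the other patterns. For fixed $\sigma$, the binomial bound gives $\mathbb P(m_1=m)\le e^{-N(m^2/2+m^4/12)}$. Hence $\mathbb E\,\omega(|m_1|>\eta)\le(N+1)e^{-N\eta^4/12}$. A union bound over the patterns finishes the proof. $\square$

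## V. The digits and the states

A *$B$-bit rounding* is an odd measurable map $Q:\mathbb R\to\mathbb R$ taking at most $2^B$ values on $\mathbb R\setminus\{0\}$. It is applied to each weight. For instance, the one-bit rounding $Q=\operatorname{sign}$ turns the analog machine of [1] into the digital one.

A *guess* is any $\hat\sigma\in\{\pm1\}^N$ computed from $Q(\xi)$ and independent randomness, with no limit on computing power. Its *score* is $\langle(\hat\sigma\cdot\sigma/N)^2\rangle$, where $\sigma$ is a sample of the original machine.

**Theorem 3.** *Consider the standard machine with Gaussian weights and Gaussian hidden units.*

1. *Let $\alpha,\beta>0$ and $B\le\frac1{16}\log_2N$. For every $B$-bit rounding, every guess has score at most $C\,8^BN^{-1/2}\le CN^{-5/16}$.*
2. *Let $\beta>1/(1+\sqrt\alpha)$ and $B=\lceil2\log_2N\rceil$. There is a $B$-bit rounding for which a sample of the rounded machine has score bounded away from zero.*

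Part 2 uses the expected fact that the overlap $q_{12}$ of two samples of the same machine does not vanish beyond the ergodic line. Appendix B gives a direct proof.

**Proposition 3.** *For this machine, $\liminf_N\langle q_{12}^2\rangle>0$ whenever $\beta>1/(1+\sqrt\alpha)$.*

**Proof of Theorem 3.** Let $\xi'$ be a conditionally independent copy of $\xi$ given $Q(\xi)$. Since $Q$ is odd, $(\xi,\xi')$ is a $t$-coupling with Gaussian marginals. Shannon's distortion–rate bound for a Gaussian variable [20] gives
$$1-t=\mathbb E\operatorname{Var}(\xi_e\mid Q(\xi_e))\ge4^{-B}\ge N^{-1/8}.$$
Put $\Gamma=N^{-1}\mathbb E[\omega(\sigma\sigma^T)\mid Q(\xi)]$, so that $\mathbb E\operatorname{tr}\Gamma^2=\langle q^2\rangle_t$. The score equals
$$N^{-1}\mathbb E\,\hat\sigma^T\Gamma\hat\sigma\le\mathbb E\|\Gamma\|\le\langle q^2\rangle_t^{1/2},$$
and Theorem 1 gives part 1.

For part 2, divide $[-\ln N,\ln N]$ into $2^B$ equal cells and round to the nearest midpoint. With probability tending to one, $\|\xi-Q(\xi)\|\le C(\ln N)/N$ and $\|\xi\|\le C\sqrt N$. The visible log-weights $\beta|\xi^T\sigma|^2/2N$ then change by at most $C(\ln N)/\sqrt N$, uniformly in $\sigma$. The score is therefore $\langle q_{12}^2\rangle+o(1)$, and Proposition 3 applies. $\square$

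## VI. Conclusions

For ensembles, the universality of the slow noise extends well beyond the free energy. In the absence of retrieval, analog and digital machines obey the same bounds on chaos and self-averaging. For a single machine it gives no such protection: any fixed number of digits loses the equilibrium states, and order $\log N$ digits are necessary and sufficient to keep them.

The orders $N^{-1/2}$ for the overlap and $\log N$ for the number of digits are sharp. We do not claim that the exponent $7/8$, or the constants $1/16$ and $2$, are optimal. The argument relies on sign symmetry, so it does not cover machines with firing thresholds.

## Appendix A. Proof of Proposition 1

The machine is invariant under a quarter turn of any coordinate plane. Its response to an arbitrary rotation of that plane is therefore of fourth order in the overlaps. So, while the overlaps are small, it behaves like a rotation-invariant machine, which we can control directly. Log-convexity carries the smallness towards $t=1$.

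There are five stages: (*i*) Hermite expansion, (*ii*) small $t$, (*iii*) rotation-invariant machines, (*iv*) comparison, and (*v*) induction.

Write $t=e^{-\varepsilon}$, $M_k=M_k(\varepsilon)=\langle q^k\rangle_t$ for even $k$, and $(x)_j=x(x-1)\cdots(x-j+1)$. Admissibility gives $|q|,|p|\le1$. Since $\varepsilon\ge1-t$, it suffices to treat $\varepsilon\ge\varepsilon_N:=(N+P)^{-1/8}$. Exchanging the layers only multiplies $b$ by $\sqrt{P/N}$, so we assume $N\le P$.

We use three known facts.

**(F1)** Let $s_1\ge\dots\ge s_N$ be the singular values of $\xi/\sqrt N$, and let $s_\pm=\sqrt{P/N}\pm1$. Then $\mathbb Es_a\in[s_-,s_+]$ and $\mathbb P(|s_a-\mathbb Es_a|>x)\le2e^{-Nx^2/2}$ [21]. Their expected empirical distribution is within Kolmogorov distance $CN^{-1/2}$ of the Marchenko–Pastur law [22, Theorem 1.1]. In this variable, that law has density
$$\frac{\sqrt{(s_+^2-s^2)(s^2-s_-^2)}}{\pi s}\ge\frac1\pi\sqrt{(s_+-s)(s-s_-)}.$$

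**(F2)** In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$ and diameter at most $\pi\sqrt d$ [15]. Suppose that $\mathrm{Ric}-\operatorname{Hess}W\ge\kappa>0$ on a compact connected manifold. Then, under the probability measure proportional to $e^W$, centered 1-Lipschitz functions have $L^k$ norm at most $C\sqrt{k/\kappa}$ (Bakry–Émery, see [23]).

**(F3)** If $\mathrm{Ric}\ge\kappa>0$, the heat semigroup satisfies Wang's inequality [23, 24]:
$$(P_sF(x))^2\le P_s(F^2)(y)\,\exp\Big(\frac{\kappa\,\mathrm{dist}(x,y)^2}{e^{2\kappa s}-1}\Big).$$
Integrating in $y$ bounds $\|P_s\|_{2\to\infty}^2$. Hence the heat kernel at time $2s$, relative to normalized volume, is at most $\exp(\kappa\,\mathrm{diam}^2/(e^{2\kappa s}-1))$.

### *i. Hermite expansion*

Let $f(\xi)=N^{-k/2}\omega_\xi(\sigma^{\otimes k})$. For tensor-valued functions put $(f,g)_t=\mathbb E\,f(\xi)\cdot g(\xi')$. This form weights Hermite degree $n$ by $t^n$. Thus $M_k=(f,f)_t=\sum_nw_ne^{-n\varepsilon}$, with $w_n\ge0$ and $\sum_nw_n\le1$. Hölder's inequality gives
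$$M_k(\theta\varepsilon)\le M_k(\varepsilon)^\theta,\qquad0<\theta<1.\tag{A1}$$

The group $O(N)\times O(P)$ acts by $\pi(U,V)f(\xi)=U^{\otimes k}f(U^T\xi V)$. This action preserves $(\cdot,\cdot)_t$ and each finite-dimensional space of fixed Hermite degree. Signed permutations fix $f$.

For a set $S$ of visible units, let $D_S$ be the Hermite degree in the rows of $S$. Let $I_S$ count the tensor indices that belong to $S$. For a set $S$ of hidden units, let $D^S$ be the Hermite degree in the columns of $S$. These operators are diagonal in the basis of Hermite polynomials times coordinate tensors.

Let $\mathrm{Av}_S$ denote the average over sets of a given size, one or two. We claim that, for $l+j\le4$, $l\le k$ and $r\ge\max(1,k-l+j)$,
$$\mathrm{Av}_S\,(f,(I_S)_l(D_S)_jf)_t\le C\Big(\frac kN\Big)^lt^j\,\|q\|_r^{k-l}\|p\|_r^j,\tag{A2}$$
$$\mathrm{Av}_S\,(f,(D^S)_4f)_t\le CM_{k+4}.\tag{A3}$$

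To see this, let $\Pi$ restrict the first $l$ tensor indices to $S$. Since $f$ is a symmetric tensor,
$$(f,(I_S)_l(D_S)_jf)_t=(k)_l\,t^j\sum_{e_1,\dots,e_j}(\partial_{e_1}\cdots\partial_{e_j}f,\ \Pi\,\partial_{e_1}\cdots\partial_{e_j}f)_t,$$
where the links run over the rows of $S$.

The derivative $\partial_{e_1}\cdots\partial_{e_j}\omega(\varphi)$ is a linear combination of terms $\Omega(\varphi\,y_{e_1}^{a_1}\cdots y_{e_j}^{a_j})$. Here $\varphi$ is evaluated on the first replica, $a_h\le j+1$, and the coefficients depend only on $j$ and the $a_h$. Summing over the links gives a bounded combination of terms
$$(k)_lN^{-l}t^j\Big\langle q_{11}^{k-l}\,\tau_{11}^l\prod_{h=1}^j\tau_{a_ha'_h}\,p_{a_ha'_h}\Big\rangle_t,\qquad\tau_{aa'}=\sum_{i\in S}\sigma_i^a\sigma_i'^{a'}.$$
In each overlap, the first index labels a replica of $\omega_\xi$ and the second a replica of $\omega_{\xi'}$.

Admissibility gives $\mathrm{Av}_S\,\tau_{aa'}^4\le16$, and each $p_{aa'}$ has the law of $p$. Hölder's inequality, first in $S$ and then in $\langle\cdot\rangle_t$, proves (A2). For (A3), the sums over the columns of $S$ produce factors $q_{aa'}$ in place of $p_{aa'}$, and the same argument applies.

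### *ii. Small $t$*

Flipping the unit $i$ acts as $(-1)^{I_i+D_i}$, so $I_i+D_i$ is even on every component of $f$. On those components $I_i\le(I_i)_2+I_iD_i$. Since $\sum_iI_i=k$, (A2) with $r=k$ yields
$$\frac kN\|q\|_k^k\le C\frac{k^2}{N^2}\|q\|_k^{k-2}+C\frac kN\,t\,\|q\|_k^{k-1}\|p\|_k .$$
Together with the same bound for the other layer, this gives
$$\|q\|_k\le C\sqrt{k/N}+Ct\|p\|_k,\qquad\|p\|_k\le C\sqrt{k/N}+Ct\|q\|_k.\tag{A4}$$
So it is enough to bound $q$. Also, there is a constant $\varepsilon_0\ge1$ such that
$$M_k(\varepsilon)\le(Ck/N)^{k/2}\qquad\text{for all even }k\text{ and all }\varepsilon\ge\varepsilon_0/2.\tag{A5}$$

In the next two stages we assume
$$\varepsilon_N\le\varepsilon\le\varepsilon_0,\qquad4\le k\le N\varepsilon^4/\ln^2N.\tag{A6}$$

### *iii. Rotation-invariant machines*

Let $u,v$ be random vectors in the unit ball of $\mathbb R^N$, independent given $(\xi,\xi')$. Suppose that the conditional law of $v$ depends only on $\xi'$. Suppose that the conditional law of $u$ depends only on $\xi$, and that it is rotated by $U$ when $\xi$ is replaced by $U\xi V^T$, for all $(U,V)\in SO(N)\times SO(P)$. We claim that
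$$\mathbb E(u\cdot v)^k\le\Big(\frac{C_0k}{N\varepsilon^3}\Big)^{k/2}.\tag{A7}$$

Let $d=\lfloor\eta N\varepsilon^3\rfloor$ and $\Delta=(d/N)^{2/3}$. The small constant $\eta$ will be fixed below, and until then constants do not depend on it. For large $N$ we have $d\ge\sqrt N$. Split $\{1,\dots,N\}$ into consecutive blocks $\Lambda$ of sizes between $d$ and $2d$.

We first show that, within a block, the means $\mathbb Es_a$ span an interval of length $\ell\le C\Delta$. Suppose that $\ell\ge\Delta$. By the concentration in (F1), the middle third of this interval contains on average at most $2d+4Ne^{-N\Delta^2/18}\le3d$ singular values. By the rest of (F1), it contains on average at least $cN\ell^{3/2}-C\sqrt N$. Hence $\ell\le C\Delta$. Let $\gamma_\Lambda$ be one of the means in the block.

Write the singular value decomposition as $\xi'=\sqrt N\sum_as_a\mathbf e_a\mathbf f_a^T$, and set
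$$\Sigma_\Lambda=\operatorname{diag}(s_a)_{a\in\Lambda},\qquad X_\Lambda=N^{-1/2}(\mathbf e_a^T\xi\,\mathbf f_{a'})_{a,a'\in\Lambda}.$$
Given $\xi'$, the matrix $X_\Lambda-t\Sigma_\Lambda$ has i.i.d. centered Gaussian entries of variance $(1-t^2)/N\le2\varepsilon/N$. Outside an event of probability $CNe^{-cN\Delta^2}$, all blocks therefore satisfy
$$\|\Sigma_\Lambda-\gamma_\Lambda\|\le C\Delta,\qquad\|X_\Lambda-t\gamma_\Lambda\|\le C\big(\Delta+\sqrt{\varepsilon d/N}\big).\tag{A8}$$

An element $O=(O_\Lambda)$ of $\prod_\Lambda SO(|\Lambda|)$ defines rotations $U$ and $V$. They act by $O_\Lambda$ on the spans of $(\mathbf e_a)_{a\in\Lambda}$ and $(\mathbf f_a)_{a\in\Lambda}$ respectively, and $V$ fixes $\ker\xi'$. Given $(\xi,\xi')$, draw $O$ independently of $(u,v)$, with Haar density proportional to $e^{W}$, where
$$W(O)=\frac{tN}{1-t^2}\sum_\Lambda\operatorname{tr}(O_\Lambda X_\Lambda O_\Lambda^T\Sigma_\Lambda).$$
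Up to a factor independent of $O$, $e^{W}$ is the conditional density of $\xi$ given $\xi'$, evaluated at $U\xi V^T$. This step therefore resamples $\xi$ within its orbit, and $(U\xi V^T,\xi')$ has the law of $(\xi,\xi')$. By the assumption on $u$, the variable $Uu\cdot v$ has the law of $u\cdot v$.

Replacing $X_\Lambda$ and $\Sigma_\Lambda$ by the centered matrices in (A8) changes $W$ by a constant. Along a unit-speed geodesic, the second derivative of $\operatorname{tr}(OXO^T\Sigma)$ is at most $4\|X\|\|\Sigma\|$ in absolute value. Since $t/(1-t^2)\le1/(2\varepsilon)$, on the event (A8) we get
$$\|\operatorname{Hess}W\|\le\frac{CN}\varepsilon\,\Delta\big(\Delta+\sqrt{\varepsilon d/N}\big)\le C\eta^{1/6}d .$$
Fix $\eta$ so small that (F2) applies with $\kappa=d/8$.

The function $O\mapsto Uu\cdot v$ is 1-Lipschitz. It is also centered. Indeed, $W$ is unchanged when $O_\Lambda$ is multiplied on the left by a diagonal sign matrix of determinant one, and those matrices average to zero. So its conditional $L^k$ norm is at most $C\sqrt{k/d}$.

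Finally, by (A6), the event (A8) fails with probability at most $CNe^{-cN\varepsilon^4}\le N^{-k}$. This proves (A7).

### *iv. Comparison*

Fix $a\ge\max(e^2C_0,\varepsilon_0^3)$ and put $R(k,\varepsilon)=ak/(N\varepsilon^3)$. We claim that, under (A6),
$$M_k>R(k,\varepsilon)^{k/2}\quad\Longrightarrow\quad\frac{M_{k+4}}{M_k}\ge\frac{ck}{N\ln N}.\tag{A9}$$

Assume the left side. Then $\|q\|_{k+4}^2\ge k/N$, so (A4) gives $\|p\|_{k+4}\le C\|q\|_{k+4}$.

For a pair $S$ of visible units, let $\mathcal L_S$ be the generator, under $\pi$, of the rotations of their plane. It is skew-adjoint and commutes with $I_S+D_S$. On the space where $I_S+D_S=n$, its eigenvalues are $\mathrm i\lambda$, with $\lambda$ an integer and $|\lambda|\le n$.

The quarter turn is a signed permutation, so it fixes $f$. Hence only $\lambda\in4\mathbb Z$ occur in $f$. For these, either $\lambda=0$ or $n\ge4$, and in both cases $\lambda^2\le(n)_4$. Therefore
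$$(\mathcal L_Sf,\mathcal L_Sf)_t\le(f,(I_S+D_S)_4f)_t=\sum_{l=0}^4\binom4l(f,(I_S)_l(D_S)_{4-l}f)_t .$$
By (A2) with $r=k+4$, the average over $S$ is at most $CM_{k+4}$. Pairs of hidden units satisfy the same bound, by (A3). Summing over the pairs in both layers,
$$\sum_S(\mathcal L_Sf,\mathcal L_Sf)_t\le CN^2M_{k+4}.$$

The Laplacian of $SO(N)\times SO(P)$ acts under $\pi$ as $\frac12\sum_S\mathcal L_S^2$. Let $h_s$ be its heat kernel, and let $\Phi(g)=(\pi(g)f,f)_t$. Jensen's inequality in the spectral decomposition gives
$$\int\Phi\,h_s\,dg=\big(e^{\frac s2\sum_S\mathcal L_S^2}f,f\big)_t\ge M_k\exp\Big(-CsN^2\frac{M_{k+4}}{M_k}\Big).$$

For $g=(U,V)$ we have $\Phi(g)=\mathbb E(u\cdot v)^k\ge0$, where $u=U\sigma/\sqrt N$ with $\sigma\sim\omega_{U^T\xi V}$, and $v=\sigma'/\sqrt N$. If $g$ is Haar distributed, these vectors satisfy the hypotheses of stage *iii*. So $\int\Phi\,dg$ is bounded by (A7).

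By (F2) and (F3), $h_s\le2$ for $s=C(\ln N)/N$. It follows that
$$M_k\le2e^{-k}R(k,\varepsilon)^{k/2}\exp\Big(CN\ln N\,\frac{M_{k+4}}{M_k}\Big),$$
which proves (A9).

### *v. Induction*

For $\varepsilon\in[\varepsilon_N,\varepsilon_0]$, let $K(\varepsilon)$ be the largest multiple of $4$ not exceeding $N\varepsilon^{15/2}/\ln^3N$. It tends to infinity uniformly in $\varepsilon$, and it satisfies (A6). We prove that
$$M_k(\varepsilon)\le R(k,\varepsilon)^{k/2},\tag{A10}$$
first for $k=K(\varepsilon)$ and then for smaller $k$.

By (A5), the bound holds for $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ if $a$ is large enough. Fix $\theta\in(1/2,1)$ such that
$$\frac{\theta-\theta^{15/2}}{1-\theta^{15/2}}>\frac56 .$$
This is possible because the left side tends to $13/15$ as $\theta\to1$.

Suppose that (A10) holds at $\varepsilon$ for $K=K(\varepsilon)$, and that $\theta\varepsilon\ge\varepsilon_N$. Put $k=K(\theta\varepsilon)$ and $R=R(K,\varepsilon)$. Then $k/K\to\theta^{15/2}$ uniformly, $R(k,\theta\varepsilon)\ge cR$, and $R\le a\varepsilon^{9/2}/\ln^3N<1$.

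Evaluate all moments at $\theta\varepsilon$. By (A1), $M_K\le R^{\theta K/2}$. If (A10) failed for $k$, the log-convexity of $j\mapsto\langle|q|^j\rangle$ would give
$$\frac{M_{k+4}}{M_k}\le\Big(\frac{M_K}{M_k}\Big)^{\frac4{K-k}}\le CR^{\frac{2(\theta K-k)}{K-k}}\le CR^{5/3}\le\frac{C\varepsilon^{15/2}}{\ln^5N}\le\frac{Ck}{N\ln^2N}.$$
This contradicts (A9) once $N$ exceeds a threshold independent of $\varepsilon$. By induction, (A10) holds for $k=K(\varepsilon)$ on all of $[\varepsilon_N,\varepsilon_0]$.

Now fix $\varepsilon$ and lower $k$ in steps of $4$. Suppose that (A10) holds for $k+4\le K(\varepsilon)$ and fails for $k\ge4$. Then
$$\frac{M_{k+4}}{M_k}\le e^2R(k+4,\varepsilon)^2\le\frac{Ck}N\cdot\frac{K(\varepsilon)}{N\varepsilon^6}\le\frac{Ck}{N\ln^3N},$$
which again contradicts (A9).

Thus (A10) holds for every positive multiple of $4$ up to $K(\varepsilon)$. The other even moments follow from $\|q\|_k\le\|q\|_{k+2}$. The range $\varepsilon>\varepsilon_0$ is covered by (A5), and the bound on $p$ follows from (A4). $\square$

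## Appendix B. Proof of Proposition 3

Let $J=\xi\xi^T/N$, so that the visible Gibbs weight is $\exp(\frac\beta2\sigma^TJ\sigma)$. Put $c_j=\langle\sigma^TJ^j\sigma\rangle/N$. Write
$$\sigma^TJ^{j+1}\sigma=\frac1N\sum_{i,\mu}\xi_i^\mu\,\sigma_i\,(\xi^\mu\cdot J^j\sigma)$$
and integrate by parts in the first factor $\xi_i^\mu$. This gives
$$(1-\beta)c_{j+1}=\frac{P+j}Nc_j+\sum_{l=0}^{j-1}\Big\langle\frac{\operatorname{tr}J^{j-l}}N\,\frac{\sigma^TJ^l\sigma}N\Big\rangle-\beta\Big\langle q_{12}\,\frac{\sigma^1\cdot J^{j+1}\sigma^2}N\Big\rangle.$$

We use two classical limits, both valid in every $L^r$ with $r<\infty$. First, $\|J\|\to\lambda_+=(1+\sqrt\alpha)^2$. Second, $N^{-1}\operatorname{tr}J^j\to T_j$, the Marchenko–Pastur moments. Their generating function $T(w)=\sum_{j\ge1}T_jw^j$ solves $T=w(1+T)(\alpha+T)$, and it increases to $\sqrt\alpha$ as $w\uparrow1/\lambda_+$.

Suppose that $\langle q_{12}^2\rangle\to0$ along a subsequence. The last term of the recursion is at most $\beta\langle|q_{12}|\,\|J\|^{j+1}\rangle$ in absolute value, so it vanishes. Along a further subsequence every $c_j$ converges. The limits satisfy $c_0=1$, $0\le c_j\le\lambda_+^j$ and
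$$(1-\beta)c_{j+1}=\alpha c_j+\sum_{l<j}T_{j-l}\,c_l .$$

The case $j=0$ forces $\beta<1$. For $0<w<1/\lambda_+$, the series $G(w)=\sum_jc_jw^j\ge1$ converges and satisfies $(1-\beta)(G-1)=wG(\alpha+T)$. Hence $1-\beta\ge w(\alpha+T(w))$. Letting $w\uparrow1/\lambda_+$ gives $\beta\le1/(1+\sqrt\alpha)$, contrary to the hypothesis. $\square$
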